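# Adversarial Learning in Turn-Based Stochastic Games with Private States: A Horizon-Free Approach via Strategy Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial bounds for learning reachability games with private states grow with a parameter that limits the length of plays, such as the Expected Conditional Distance (ECD). We show that the *number* of plays need not depend on any such parameter, even if the opponent is hostile during learning. Consider any turn-based stochastic game whose plays terminate, and a player who has $A$ actions and sees only its own $n$ states and the winner of each play. Against every opponent, this player can win $K\cdot\mathsf{Val}-O(n\sqrt{AK\log A})$ of $K$ plays. The bound is independent of the transition probabilities, the length of plays, and the size of the opponent. As a consequence, two players who never communicate can learn positional $\varepsilon$-optimal strategies for reachability and parity objectives from $\tilde O(|\mathcal S|^5A/\varepsilon^2)$ plays. The ECD only determines how long a play is allowed to run. The algorithm estimates neither probabilities nor values: it assembles each real play from pieces of simulated plays of all positional strategies. Its running time is exponential in $n$.

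## 1 Introduction

**Turn-Based Stochastic Games.** In a turn-based stochastic game (TBSG) [9], each state belongs to one of two players, Max and Min. The owner picks an action, and the next state is drawn at random. Under a reachability objective, Max tries to visit a target and Min tries to prevent this. The *value* is the winning probability that Max can guarantee.

**Private States.** Asadi, Chatterjee, and Kebis [3] introduced a learning model in which the game is unknown and each player sees only its own states and actions. They showed that two cooperating players can learn $\varepsilon$-optimal strategies with about $|\mathcal S|^3AL^7/\varepsilon^{10}$ simulator calls. Here $L$ bounds the Expected Conditional Distance (ECD), a measure of the time needed to reach the target.

**Plays and Steps.** Without a parameter of this kind, the number of *steps* needed for learning is unbounded, already in Markov decision processes (MDPs) [1, 22]. The reason is that the event deciding a play may be arbitrarily rare. This shows that a play may have to be long. It does not show that many plays are needed.

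**Adversarial Learning.** A hostile opponent can conceal its best moves, so a learner cannot be required to output a near-optimal strategy [3]. However, concealment lets the learner win more often than the value. The natural goal against an adversary, going back to [7], is therefore to collect the value while learning.

> Can a player who sees only its own states win a fraction $\mathsf{Val}-\varepsilon$ of the plays against every opponent, after a number of plays that is polynomial in $1/\varepsilon$ and its own numbers of states and actions, and depends on nothing else?

**Motivation.** Three natural approaches fail. Treating each positional strategy as a bandit arm takes exponentially many plays. Estimating transitions between the learner's states is unreliable, because these transitions contain hidden choices that the opponent can change at will. Propagating value estimates incurs an error at every step, which brings back the length of plays.

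**Our Contributions.** We answer the question positively.

1. In every TBSG whose plays terminate, a player with $n$ states has regret $O(n\sqrt{AK\log A})$ with respect to the value after $K$ plays, against any opponent (Theorem 8 and Corollary 9). This is within a factor $\sqrt{n\log A}$ of a lower bound that holds without any opponent.
2. For general reachability games, the same algorithm needs no prior knowledge of the ECD. The ECD enters only through an additive term that can be made to grow arbitrarily slowly (Corollary 10).
3. In the model of [3], the players learn *positional* $\varepsilon$-optimal strategies from $\tilde O(|\mathcal S|^5A/\varepsilon^2)$ plays, with a number of steps linear in $L$. The same number of plays suffices for parity objectives (Theorem 19 and Corollary 20).
4. The adversarial guarantee extends to simultaneous moves, relative to any finite class of mixed strategies (Theorem 22).

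These results concern sample complexity. Unlike the algorithm of [3], ours uses exponential time and space.

**Technical Contributions.**

- Each positional strategy receives a mass, which moves through the game only along real transitions whose action agrees with that strategy.
- The real play carries a fixed amount of mass, which we call the *baton*. At each of the learner's states, the baton is exchanged for waiting mass that agrees on an action.
- A lost play destroys its final baton. Each loss thus removes the same fraction of the total mass, however long the play was.
- A potential function shows that the mass of an optimal strategy cannot vanish quickly.

**Technical Novelty.** The exchange preserves the size of the baton exactly, and it does not increase the potential in expectation. No error is incurred per step, so the length of a play never enters the analysis.

**Related Works.**

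- *Logical objectives.* PAC bounds for reachability assume a known minimum transition probability [4] or a known bound on the ECD [3, 19].
- *Horizon-free learning.* Jiang and Agarwal [11] asked whether long horizons require more episodes. For MDPs, the dependence was made logarithmic in [21] and removed in [13, 23, 24]. Li and Yang [12] also treat games, with a central learner. These works sample from a fixed transition kernel, which a hidden adversary does not provide.
- *Unobserved opponents.* For $H$-step games, Tian et al. [20] obtained regret of order $K^{2/3}$ with respect to the value. Appel and Kosoy [2] obtained $\tilde O(H\sqrt{|\mathcal S|^3AK})$, and Liu et al. [15] give near-optimal $\sqrt K$ bounds for games with $H$ layers. These results allow simultaneous moves and time-dependent transitions. Applied to a reachability game cut off after $H$ steps, they grow polynomially with $H$.

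## 2 Preliminaries

**Notation.** We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, and $|m|$ for the sum of the entries of a nonnegative vector $m$. In our bounds, $\tilde O$ hides only factors polylogarithmic in $A$ and in the inverse failure probability $1/p$.

### 2.1 Turn-Based Stochastic Games

**Definition 1 (TBSG).** A TBSG $\mathbb G=(\mathcal S,\mathcal A,\delta,\mu)$ has finitely many states, divided into $\mathcal S_{\mathrm{Max}}$ and $\mathcal S_{\mathrm{Min}}$, a set $\mathcal A$ of $A\ge2$ actions, transitions $\delta:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, and an initial distribution $\mu$.

**Strategies and Values.** A strategy maps histories to distributions on actions. It is *positional* if it is a map from the player's states to actions. Given a target $\mathcal T\subseteq\mathcal S$, let $\mathsf{Val}(s)$ be the supremum over strategies of Max of the infimum over strategies of Min of the probability of reaching $\mathcal T$ from $s$. Its average under $\mu$ is $\mathsf{Val}(\mu)$. A strategy is *$\varepsilon$-optimal* if it guarantees $\mathsf{Val}(\mu)$ up to $\varepsilon$.

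**Theorem 2 (Positional Determinacy [9]).** *Both players have positional strategies that are optimal from every state. At a non-target state $s$, the value is the maximum (if Max owns $s$) or minimum (if Min owns $s$) over $a$ of $\sum_{s'}\delta(s,a)(s')\mathsf{Val}(s')$. The optimal strategies choose actions attaining it.*

**Definition 3 (Stopping Games).** A TBSG is *stopping* if it has two terminal states $\top$ and $\bot$, one of which is reached almost surely from every state under all strategies. Max wins at $\top$ and Min wins at $\bot$. We put $\mathsf{Val}_{\mathrm{Max}}=\mathsf{Val}$ and $\mathsf{Val}_{\mathrm{Min}}=1-\mathsf{Val}$.

No bound on the time to termination is assumed.

### 2.2 Reinforcement Learning with Private States

An unknown game is played repeatedly from $\mu$. A player observes the current state when it is that player's turn, and learns who won when a play ends.

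**Adversarial Learning.** We design the algorithm of one player. The opponent knows the game and the algorithm, sees the whole history, and may adapt within and between plays. It cannot abort a play. We write $D_K$ for the number of plays that the learner loses among the first $K$.

**PAC-RL.** Following [3], we design one algorithm for each player. Both know $|\mathcal S|$, $\mathcal A$, $\varepsilon$ and $p$, and they do not communicate. At each step, the active player uses one simulator call either to move or to restart the game. With probability at least $1-p$, both must finally output $\varepsilon$-optimal strategies.

## 3 Positional Expected Conditional Distance

This section reduces reachability and parity objectives to stopping games. The proofs are routine and appear in Appendix A.

Let $\mathrm{ETR}(\sigma,\tau)$ be the expected time to reach $\mathcal T$ under strategies $\sigma$ of Max and $\tau$ of Min, conditioned on reaching it. We set it to $0$ if $\mathcal T$ is reached with probability $0$. The ECD of [3] is $\sup_\tau\inf_{\sigma\in\mathrm{BR}(\tau)}\mathrm{ETR}(\sigma,\tau)$, where $\mathrm{BR}(\tau)$ is the set of best responses to $\tau$. Although [3] describes this parameter as always finite, it can be infinite.

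**Example 4.** Min owns the only non-target state and can either stay there or move to the target. Staying $j$ times and then moving gives $\mathrm{ETR}=j+1$. Hence the ECD is infinite.

Since we learn positional strategies, a smaller parameter suffices.

**Definition 5 (Positional ECD).**
$$\mathrm{PECD}:=\max_{\tau\text{ positional}}\ \inf_{\sigma\in\mathrm{BR}(\tau)}\mathrm{ETR}(\sigma,\tau).$$

The PECD is at most the ECD. It is always finite, because each of the finitely many $\tau$ has a positional best response, and the pair induces a finite Markov chain.

For $\lambda\in(0,1)$, let $\mathbb G_\lambda$ be the stopping game in which $\mathcal T$ is merged into $\top$ and every move is redirected to $\bot$ with probability $\lambda$. We call this event a *time-out*.

**Proposition 6.** *If $\mathrm{PECD}\le L$, then the value of $\mathbb G_\lambda$ at $\mu$ lies in $[\mathsf{Val}(\mu)-\lambda L,\ \mathsf{Val}(\mu)]$. Every positional strategy that is $\varepsilon$-optimal in $\mathbb G_\lambda$ is $(\varepsilon+\lambda L)$-optimal in $\mathbb G$.*

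**Parity Objectives.** Here states have priorities in $\{1,\dots,J\}$, and Max wins if the largest priority seen infinitely often is even. We use the reduction of Hahn et al. [10]. In the stopping game $\mathbb G^{\mathrm{par}}_\lambda$, a move from a state of priority $j$ ends the play with probability $\lambda^{J+1-j}$, and Max then wins if and only if $j$ is even.

**Proposition 7.** *For every parity game and $\varepsilon>0$ there is $\lambda_0>0$ such that, for all $\lambda\le\lambda_0$, every positional $\varepsilon/2$-optimal strategy of $\mathbb G^{\mathrm{par}}_\lambda$ is $\varepsilon$-optimal for the parity objective.*

## 4 Adversarial Learning for Stopping Games

We now present the deterministic algorithm Relay. It needs only the learner's own states, the actions, and a parameter $\gamma\in(0,1]$.

**Theorem 8.** *Let player $i$ own at most $n$ states of a stopping TBSG, where $n\ge1$, and let it run* Relay*. For every opponent and every $p\in(0,1)$, with probability at least $1-p$, simultaneously for all $K$,*
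$$D_K\le(1+\gamma)\bigl(1-\mathsf{Val}_i(\mu)\bigr)K+\frac{4nA}{\gamma}\Bigl(n\ln A+\ln\frac2p\Bigr).$$

**Corollary 9.** *Given $K$ and $p$, one can choose $\gamma$ so that, with probability at least $1-p$, the learner wins at least*
$$K\,\mathsf{Val}_i(\mu)-4\sqrt{nAK\bigl(n\ln A+\ln(2/p)\bigr)}$$
*of the first $K$ plays.*

**Corollary 10.** *Consider any reachability TBSG with $\mathrm{PECD}\le L$, where $L\ge1$. Let the $k$-th play have time-out probability $\lambda_k\in(0,1)$, with $\lambda_k\to0$, and let Max run* Relay*. Fix $\varepsilon,p\in(0,1)$, and let $k_0$ be the last index with $\lambda_{k_0}>\varepsilon/L$, or $0$ if there is none. Against every opponent, with probability at least $1-p$, for all $K$,*
$$D_K\le(1+\gamma)\Bigl(\bigl(1-\mathsf{Val}(\mu)+\varepsilon\bigr)K+k_0\Bigr)+\frac{4nA}{\gamma}\Bigl(n\ln A+\ln\frac2p\Bigr).$$

**Significance.** Apart from the value, the only features of the game that appear in Theorem 8 are $n$ and $A$. In Corollary 10, neither the algorithm nor the schedule knows $L$. If $1/\lambda_k$ is a tower of $k$ twos, then $k_0=O(\log^*(L/\varepsilon))$.

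For comparison, a tree with $n$ states and no opponent realizes a Bernoulli bandit with $n(A-1)+1$ arms. Hence every learner has worst-case expected regret $\Omega(\min\{K,\sqrt{nAK}\})$ [5].

We first isolate the one property of games that we need. We then describe the algorithm and prove the results.

### 4.1 Certificates

Let $\mathcal X$ be a set of $n\ge1$ *observations*. From the learner's side, a play is a sequence $x_0,a_0,x_1,a_1,\dots,x_T$, where $x_t\in\mathcal X$ for $t<T$ and $x_T\in\{\mathsf{win},\mathsf{lose}\}$. An *environment* is any random process that produces the observations from the history, such that every play is almost surely finite. The *past* means everything the learner has seen and done, including in earlier plays.

**Definition 11 (Certificate).** A *certificate* $(\sigma,v,c)$ consists of a map $\sigma:\mathcal X\to\mathcal A$, a function $v:\mathcal X\cup\{\mathsf{win},\mathsf{lose}\}\to[0,1]$ with $v(\mathsf{win})=1$ and $v(\mathsf{lose})=0$, and a number $c\in[0,1]$. It is *valid* in a play if, almost surely,

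- (C1) $\mathbb E[v(x_0)\mid\text{past}]\ge c$; and
- (C2) $\mathbb E[v(x_{t+1})\mid\text{past},a_t]\ge v(x_t)$ whenever $a_t=\sigma(x_t)$.

Nothing is required of the other actions.

**Lemma 12.** *In a stopping TBSG, let $\mathcal X$ contain the states of player $i$, and let $\sigma$ be its optimal strategy from Theorem 2. Then $(\sigma,\mathsf{Val}_i,\mathsf{Val}_i(\mu))$ is valid in every play against every opponent.*

*Proof.* Condition on the full history, including the hidden states. By Theorem 2, the expectation of $\mathsf{Val}_i$ does not decrease under a move of $\sigma$ or under any move of the opponent. So $\mathsf{Val}_i$ of the current state is a bounded submartingale from the start of a play, or from a move of $\sigma$, until the learner's next observation. That observation arrives almost surely. Optional stopping gives (C1) and (C2) conditionally on the full history, and hence conditionally on the past. ∎

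Relay takes a nonempty class $\Pi\subseteq\mathcal A^{\mathcal X}$ as an additional input. By default, $\Pi=\mathcal A^{\mathcal X}$. We prove the following general statement.

**Theorem 13.** *Suppose that a fixed certificate $(\sigma,v,c)$ with $\sigma\in\Pi$ is valid in all plays after the first $k_0$. Then, with probability at least $1-p$,* Relay *satisfies, for all $K$,*
$$D_K\le(1+\gamma)\bigl((1-c)K+k_0\bigr)+\frac{\Lambda}{\gamma},\qquad\text{where }\Lambda:=4nA\ln\frac{2|\Pi|}{p}.$$

The algorithm does not know the certificate. For example, if the opponent happens to follow a fixed positional strategy, then the theorem applies to a best response, and Relay exploits that opponent.

### 4.2 Algorithm

**Algorithm Overview.** Think of each strategy $\sigma\in\Pi$ as a population of runners. A runner starts at the beginning of a real play. It can continue from an observation $x$ only along a real transition in which the learner plays $\sigma(x)$. Until then it waits at $x$, possibly for many plays. The route of a runner is thus a play of $\sigma$, spliced together from real transitions. Runners who win return to a reserve, and runners who lose are removed.

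The real play is always accompanied by a mass $u$ of runners, the baton. At each observation, a mass $(A-1)u$ is waiting. When the baton arrives, a mass $Au$ is present, so a mass $u$ agrees on some action. The learner plays this action, and these runners become the new baton.

**Definition 14 (Constants).** Let
$$\theta:=\frac{\gamma}{4nA},\qquad\kappa:=n(A-1)\theta,\qquad\eta:=\frac{\theta}{(1-\kappa)^2},\qquad\eta':=\frac{\eta}{1-\eta}.$$

Since $\theta\le1/8$ and $\kappa\le1/4$, we have $\eta<1$. Moreover, $(1-\kappa)^2-\theta\ge1-2\kappa-\theta\ge1-\gamma/2$. Therefore
$$\eta'=\frac{\theta}{(1-\kappa)^2-\theta}\le(1+\gamma)\theta.\tag{1}$$

**Algorithm Details.** The algorithm stores nonnegative vectors indexed by $\Pi$: the reserve $r$, the waiting mass $m_x$ at each $x\in\mathcal X$, and the baton $b$. The total mass of $\sigma$ is
$$w(\sigma):=r(\sigma)+\sum_x m_x(\sigma)+b(\sigma).$$

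> **Algorithm 1: Relay$(\mathcal X,\mathcal A,\Pi,\gamma)$**
>
> Set $W\gets1$ and $b\gets0$. For all $\sigma$ and $x$, set $r(\sigma)\gets(1-\kappa)/|\Pi|$ and $m_x(\sigma)\gets(A-1)\theta/|\Pi|$. In each play, do the following.
>
> 1. **Load.** Set $u\gets\theta W$. Let $b(\sigma)$ be proportional to $r(\sigma)^2/w(\sigma)$, scaled so that $|b|=u$. Set $r\gets r-b$.
> 2. **Hand-over.** On each observation $x\in\mathcal X$:
>    - set $m_x\gets m_x+b$;
>    - choose an action $a$ maximizing $M_a:=\sum_{\sigma:\,\sigma(x)=a}m_x(\sigma)$;
>    - set $b(\sigma)\gets(u/M_a)\,m_x(\sigma)$ if $\sigma(x)=a$, and $b(\sigma)\gets0$ otherwise;
>    - set $m_x\gets m_x-b$ and play $a$.
> 3. **Settle.**
>    - On $\mathsf{win}$, set $r\gets r+b$ and then $b\gets0$.
>    - On $\mathsf{lose}$, set $b\gets0$ and $W\gets(1-\theta)W$. Then set $r\gets r+\theta\sum_x m_x$, and $m_x\gets(1-\theta)m_x$ for all $x$.

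Each step takes $O(n|\Pi|+A)$ arithmetic operations.

**Comparison with existing work.** Wang et al. [21] also evaluate many policies by splicing observed transitions. They rely on a fixed kernel, so that simulated plays predict future real ones. Relay makes no prediction: every real loss *is* a loss of simulated plays. Comparing the total weight with the weight of one good strategy is the weighted-majority argument [14]. The Load step slows down strategies that have much mass waiting, in the spirit of implicit exploration for bandits [17]. The potential below has the form of a Lovász extension [16].

### 4.3 Proof of Theorem 8

**Overview of the proof.** We show that (a) the total mass counts the losses exactly (Lemma 15), and (b) a potential that dominates $1/w(\sigma)$ grows in expectation only at Load steps (Lemmas 17 and 18). Comparing the two gives Theorem 13, from which the other statements follow.

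**Lemma 15.** *The algorithm is well defined, and $r(\sigma)>0$ for all $\sigma$ at all times. After $K$ plays,*
$$|w|=W=(1-\theta)^{D_K}\qquad\text{and}\qquad|m_x|=(A-1)\theta W\quad\text{for all }x.$$
*Each Load step satisfies*
$$b(\sigma)\le\eta\,\frac{r(\sigma)^2}{w(\sigma)}\le\eta\,r(\sigma),\tag{2}$$
*where $r$ and $w$ are evaluated before the step.*

*Proof.* The identities hold initially. Suppose they hold at the start of a play. Then $|r|=(1-\kappa)W$, and the Cauchy–Schwarz inequality gives
$$\sum_\sigma\frac{r(\sigma)^2}{w(\sigma)}\ge\frac{|r|^2}{|w|}=(1-\kappa)^2W.$$
Since $|b|=\theta W$ and $r\le w$, this proves (2). As $\eta<1$, the reserve stays positive.

At a hand-over, $|m_x|=Au$ after the baton is added. So $M_a\ge u$, and the new baton satisfies $b\le m_x$ and $|b|=u$. Afterwards, $|m_x|=(A-1)u$ again.

A win preserves the total mass. A loss removes exactly $u=\theta W$, and the rescaling of the vectors $m_x$ restores the second identity. ∎

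From now on, fix the certificate $(\sigma,v,c)$.

**Definition 16 (Potential).** Just after an observation $x$, define for $z\in[0,1]$
$$G(z):=r(\sigma)+\sum_{y\in\mathcal X}m_y(\sigma)\,\mathbf 1[v(y)>z]+b(\sigma)\,\mathbf 1[v(x)>z],\qquad\Psi:=\int_0^1\frac{dz}{G(z)}.$$
Between plays, use the same definition with $b=0$. Let $\Psi_k$ be the potential after $k$ plays have been settled.

Since $r(\sigma)\le G\le w(\sigma)$, we have
$$\frac1{w(\sigma)}\le\Psi\le\frac1{r(\sigma)}.\tag{3}$$

**Lemma 17.** *Let an observation $x\in\mathcal X$ be followed by $x'$, and let $\Psi$ and $\Psi'$ be the corresponding potentials. Let $\beta$ be the value of $b(\sigma)$ after the hand-over at $x$. Then*
$$\Psi'-\Psi\le-C\beta\bigl(v(x')-v(x)\bigr),$$
*where $C>0$ is determined before the action at $x$ is chosen.*

*Proof.* Write $h=v(x)$ and $h'=v(x')$. Let $M$ be the value of $m_x(\sigma)$ after the incoming baton has been added, so that $\beta\le M$. Let
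$$g(z):=r(\sigma)+\sum_{y\ne x}m_y(\sigma)\,\mathbf 1[v(y)>z],\qquad C:=\frac1{g(h)\,(g(h)+M)}.$$
The function $g$ is positive and nonincreasing. Before and after the move, we have
$$G(z)=g(z)+M\,\mathbf 1[h>z],\qquad G'(z)=g(z)+(M-\beta)\,\mathbf 1[h>z]+\beta\,\mathbf 1[h'>z].$$
These functions differ only between $h$ and $h'$.

*Case $h'\ge h$.* For $z\in[h,h')$ we have $g(z)\le g(h)$, so
$$\frac1{G'(z)}-\frac1{G(z)}=-\frac{\beta}{g(z)\,(g(z)+\beta)}\le-C\beta.$$

*Case $h'<h$.* For $z\in[h',h)$ we have $g(z)\ge g(h)$, so
$$\frac1{G'(z)}-\frac1{G(z)}=\frac{\beta}{(g(z)+M-\beta)\,(g(z)+M)}\le C\beta.$$

Integrating over $z$ proves the claim in both cases. ∎

**Lemma 18.** *If the certificate is valid in play $k+1$, then*
$$\mathbb E[\Psi_{k+1}\mid\text{first }k\text{ plays}]\le\bigl(1+\eta'(1-c)\bigr)\Psi_k.$$

*Proof.* We follow the three steps of the algorithm.

*Load.* Let $r$, $w$ and $G$ refer to $\sigma$ before the step, and let $\beta$ be the loaded mass $b(\sigma)$. After the first observation $x_0$, the function $G$ is unchanged for $z<v(x_0)$ and has decreased by $\beta$ for $z\ge v(x_0)$. By $G\ge r$, (2) and (3), the potential has increased by
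$$\int_{v(x_0)}^1\frac{\beta\,dz}{(G(z)-\beta)\,G(z)}\le\bigl(1-v(x_0)\bigr)\frac{\eta r^2/w}{(1-\eta)r^2}\le\bigl(1-v(x_0)\bigr)\eta'\,\Psi_k.$$
By (C1), the expected potential after $x_0$ is at most $(1+\eta'(1-c))\Psi_k$.

*Hand-over.* If $\beta>0$ in Lemma 17, then the action played is $\sigma(x)$, and (C2) applies. If $\beta=0$, the potential does not change. So the potential is a nonnegative supermartingale along the observations of the play. The play is almost surely finite. By Fatou's lemma, the same bound holds for the expected potential at the last observation.

*Settle.* After a win, the baton is already counted in $G(z)$ for all $z<1$, so moving it to the reserve leaves $\Psi$ unchanged. After a loss, the baton is not counted at all, so deleting it leaves $\Psi$ unchanged. Moving waiting mass to the reserve can only increase $G$, and hence only decrease $\Psi$. ∎

*Proof of Theorem 13.* The claim is trivial for $K<k_0$. The reserve decreases only at Load steps. By (2), (3) and $1/(1-\eta)=1+\eta'$, we always have
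$$\Psi_{k_0}\le\frac{|\Pi|}{(1-\kappa)(1-\eta)^{k_0}}\le2|\Pi|\,e^{\eta'k_0}.$$
By Lemma 18, the sequence $\Psi_K\,e^{-\eta'(1-c)(K-k_0)}$, for $K\ge k_0$, is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-p$ it never exceeds $1/p$ times this bound. On that event, Lemma 15 and (3) give, for all $K\ge k_0$,
$$e^{\theta D_K}\le\frac1W\le\frac1{w(\sigma)}\le\Psi_K\le\frac{2|\Pi|}{p}\,e^{\eta'((1-c)K+k_0)}.$$
Take logarithms, divide by $\theta$, and apply (1). ∎

*Proof of Theorem 8.* Combine Lemma 12 with Theorem 13, using $k_0=0$ and $|\Pi|=A^n$. ∎

*Proof of Corollary 9.* In Theorem 13 with $k_0=0$, choose $\gamma=\min\{1,\sqrt{\Lambda/K}\}$. This gives
$$K-D_K\ge cK-2\sqrt{\Lambda K}\tag{4}$$
when $K\ge\Lambda$. When $K<\Lambda$, inequality (4) is trivial. Now apply Lemma 12. ∎

*Proof of Corollary 10.* Let $\lambda=\varepsilon/L$, and take the certificate that Lemma 12 provides for Max in $\mathbb G_\lambda$. By Proposition 6, it has $c\ge\mathsf{Val}(\mu)-\varepsilon$. Lowering the time-out probability can only increase the expectation of $v$ after a move, because $v\ge0=v(\bot)$. So the proof of Lemma 12 shows that the certificate is valid in every play with $\lambda_k\le\lambda$. Apply Theorem 13. ∎

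## 5 PAC-RL with a Horizon-Free Number of Plays

When both players run Relay, the frequency of wins reveals the value. We use this to find strategies.

**Theorem 19.** *There is a pair of non-communicating algorithms with private states that, in every stopping TBSG, outputs positional $\varepsilon$-optimal strategies with probability at least $1-p$ after $N=\tilde O(|\mathcal S|^5A/\varepsilon^2)$ plays. The number $N$ depends only on $|\mathcal S|$, $A$, $\varepsilon$ and $p$.*

**Corollary 20.** *Positional $\varepsilon$-optimal strategies can be learned with probability at least $1-p$ from $\tilde O(|\mathcal S|^5A/\varepsilon^2)$ plays in the following settings.*

1. *Reachability objectives with a known bound $L\ge\max\{1,\mathrm{PECD}\}$. The number of simulator calls is $\tilde O(|\mathcal S|^5AL/\varepsilon^3)$.*
2. *Parity objectives with any number of priorities, given plays of $\mathbb G_\lambda^{\mathrm{par}}$ for some $\lambda\le\lambda_0$.*

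*Proof.* Apply Theorem 19 with $\varepsilon/2$ and $p/2$. Item 2 then follows from Proposition 7.

For item 1, let $\lambda=\varepsilon/(2L)$. After choosing an action, the active player restarts the game with probability $\lambda$ instead of moving. This simulates $\mathbb G_\lambda$, and Proposition 6 gives correctness. By Chernoff's bound, $\lceil2N/\lambda\rceil$ such coin flips produce fewer than $N$ restarts with probability at most $e^{-N/4}$. This is at most $p/2$ for the $N$ chosen below. ∎

**Significance.** Compared with [3], the dependence of the number of calls on $L$ and $\varepsilon$ drops from $L^7/\varepsilon^{10}$ to $L/\varepsilon^3$, at the price of a factor $|\mathcal S|^2$. The number of plays no longer depends on $L$, and the parameter is finite for every game.

A *restriction* for player $i$ assigns a nonempty set $\mathcal A_x\subseteq\mathcal A$ to each of its states. It defines a stopping game $\mathbb G'$ in which $i$ may use only these actions.

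**Lemma 21 (Value Test).** *Let $\alpha,p'\in(0,1)$ and $K=\lceil16|\mathcal S|A\ln(2A^{|\mathcal S|}/p')/\alpha^2\rceil$. Let player $i$ run* Relay *with $\Pi=\prod_x\mathcal A_x$, and let the other player run* Relay *with all its positional strategies. Both choose $\gamma$ as for (4), with failure probability $p'$. With probability at least $1-2p'$, the fraction of the $K$ plays won by $i$ is within $\alpha$ of its value in $\mathbb G'$.*

*Proof.* Relay only plays actions prescribed by some member of $\Pi$, so all plays are plays of $\mathbb G'$. Apply Lemma 12 to $\mathbb G'$. Each player obtains a valid certificate whose strategy lies in its own class and whose number $c$ is its value in $\mathbb G'$. By (4), each player wins a fraction of the plays that is at least this value minus $\alpha$, except with probability $p'$. The two fractions sum to one, and so do the two values. ∎

The other player does not need to know which restriction is being tested.

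*Proof of Theorem 19.* Let $R=|\mathcal S|\lceil\log_2A\rceil$, $\alpha=\varepsilon/(2R)$ and $p'=p/(8R)$. The players follow a fixed timetable of $R$ rounds for Max and then $R$ rounds for Min. Each round consists of two value tests, and both players restart Relay for each test.

During its own rounds, player $i$ maintains a restriction, initially $\mathcal A_x=\mathcal A$. In each round, it picks a state $x$ with $|\mathcal A_x|>1$ and splits $\mathcal A_x$ into two parts whose sizes differ by at most one. It tests the two resulting restrictions and keeps the one with more wins. If no such state remains, it runs the two tests without splitting. After $R$ rounds all sets are singletons, and the player outputs this positional strategy. During the other player's rounds, it uses no restriction.

*Correctness.* By Lemma 21 and a union bound, all $4R$ tests are accurate with probability at least $1-p$. By Theorem 2, the current restricted game has a positional optimal strategy, and one of the two parts contains its action at $x$. So one of the two tested restrictions preserves the player's value, and the selected one loses at most $2\alpha$. The total loss is at most $2\alpha R=\varepsilon$. The value of the final restriction is exactly what the output strategy guarantees in the original game.

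*Sample Complexity.* The number of plays is
$$N=4RK=O\Bigl(\frac{|\mathcal S|^4A\log^3A\,\bigl(|\mathcal S|\log A+\log(1/p)\bigr)}{\varepsilon^2}\Bigr).\qquad∎$$

## 6 Concurrent Games

Suppose now that the opponent also moves at the learner's states, simultaneously with the learner. Good strategies must then randomize. A *mixed certificate* has $\sigma:\mathcal X\to\Delta(\mathcal A)$, and (C2) is replaced by
$$\sum_a\sigma(x_t)(a)\;\mathbb E[v(x_{t+1})\mid\text{past},a_t=a]\ge v(x_t).\tag{5}$$
In a concurrent stopping game, every stationary strategy $\sigma$ has a valid mixed certificate. Let $v(s)$ be the winning probability that $\sigma$ guarantees from $s$, and let $c$ be its average under $\mu$. The Bellman equations of the opponent's MDP then replace Theorem 2 in the proof of Lemma 12.

**Theorem 22.** *With a randomized hand-over, Theorem 13 holds with the same constants for mixed certificates and every finite class $\Pi$ of maps $\mathcal X\to\Delta(\mathcal A)$.*

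**Lemma 23.** *Let $x\in\mathcal X$ and $|m_x|=Au>0$. There are $P\in\Delta(\mathcal A)$ and $q:\Pi\to[0,\infty)$ such that, for all $a$ and $\sigma$,*
$$\sum_{\sigma'}q(\sigma')\,\sigma'(x)(a)=uP(a)\qquad\text{and}\qquad q(\sigma)\,\sigma(x)(a)\le m_x(\sigma)P(a).$$

*Proof.* For $P\in\Delta(\mathcal A)$, let $\rho_\sigma(P)$ be the minimum of $P(a)/\sigma(x)(a)$ over the support of $\sigma(x)$. Let
$$f(P):=\sum_\sigma m_x(\sigma)\,\rho_\sigma(P)\,\sigma(x).$$
This map is continuous. For $\zeta>0$, apply Brouwer's theorem to the normalization of $f+\zeta\mathbf 1$. It gives a strictly positive $P$ and a number $\nu$ with $f(P)+\zeta\mathbf 1=\nu P$.

Divide coordinate $a$ of this identity by $P(a)$ and sum over $a$. For each $\sigma$, the action attaining the minimum in $\rho_\sigma(P)$ contributes $m_x(\sigma)$. Hence $A\nu\ge|m_x|=Au$.

Let $\zeta\to0$ along a subsequence on which $(P,\nu)$ converges. In the limit, $f(P)=\nu P$ with $\nu\ge u$. The choice $q(\sigma)=(u/\nu)\,m_x(\sigma)\rho_\sigma(P)$ has both properties. ∎

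*Proof of Theorem 22.* At a hand-over, add the baton to $m_x$ and apply Lemma 23. Draw $a\sim P$, and take the new baton to be $b(\sigma)=q(\sigma)\sigma(x)(a)/P(a)$. Then $b\le m_x$ and $|b|=u$, so Lemmas 15 and 17 are unchanged.

If $q(\sigma)>0$, then the support of $P$ contains that of $\sigma(x)$. So for the certified strategy, (5) gives
$$\mathbb E\bigl[b(\sigma)(v(x')-v(x))\mid\text{past}\bigr]=q(\sigma)\sum_a\sigma(x)(a)\,\mathbb E[v(x')-v(x)\mid\text{past},a]\ge0.$$
The constant $C$ in Lemma 17 does not depend on $a$. Hence the potential is still a supermartingale within a play, and the rest of the proof applies as before. ∎

For example, suppose that every move ends the play with probability at least $\lambda$. There is an optimal stationary strategy [18]. Rounding its probabilities to multiples of $1/B$, with $B=\lceil A/(\varepsilon\lambda)\rceil$, changes each move by at most $\varepsilon\lambda$ in total variation. A play has at most $1/\lambda$ moves in expectation, so the rounded strategy is $\varepsilon$-optimal. This gives a class with $\ln|\Pi|\le nA\ln(B+1)$. In the concurrent case, our bound for collecting the value therefore retains a logarithmic dependence on $1/\lambda$.

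**Concluding Remarks.** In turn-based games with private states, rare transitions determine how long plays must be, but polynomially many plays always suffice. This holds both for collecting the value against an adversary and for learning strategies in cooperation. We leave three problems open: (i) achieving the same guarantee in polynomial time per step; (ii) closing the gap between $\sqrt{nAK}$ and $n\sqrt{AK\log A}$; and (iii) obtaining such bounds for total-cost objectives, as in stochastic shortest path problems [6].

## A Proofs of Section 3

*Proof of Proposition 6.* For a positional strategy $\tau$ of Min, let $U(\tau)$ and $U_\lambda(\tau)$ be the best winning probabilities of Max against $\tau$ in $\mathbb G$ and $\mathbb G_\lambda$. A play that reaches the target after $t$ moves avoids a time-out with probability $(1-\lambda)^t\ge1-\lambda t$. Applying this to best responses whose ETR approaches the infimum in Definition 5 gives
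$$U(\tau)-\lambda L\le U_\lambda(\tau)\le U(\tau).$$
By Theorem 2, minimizing over positional $\tau$ proves the claim about values.

If $\tau$ is $\varepsilon$-optimal in $\mathbb G_\lambda$, then $U(\tau)\le U_\lambda(\tau)+\lambda L\le\mathsf{Val}(\mu)+\varepsilon+\lambda L$. A strategy of Max guarantees at least as much in $\mathbb G$ as in $\mathbb G_\lambda$. If it is $\varepsilon$-optimal in $\mathbb G_\lambda$, it therefore guarantees $\mathsf{Val}(\mu)-\lambda L-\varepsilon$ in $\mathbb G$. ∎

*Proof of Proposition 7.* Fix a positional profile. In each bottom strongly connected component of the induced Markov chain, mark one state of largest priority. A marked state is reached in finite expected time, so the play stops earlier with probability $O(\lambda)$.

Consider a marked state of priority $j$. An excursion from this state back to itself has finite expected length. It is stopped at priority $j$ with probability at least $\lambda^{J+1-j}$, and at a smaller priority with probability $O(\lambda^{J+2-j})$. So the play eventually stops at priority $j$ with probability $1-O(\lambda)$. Hence, as $\lambda\to0$, the winning probability in $\mathbb G_\lambda^{\mathrm{par}}$ tends to the probability of the parity objective.

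There are finitely many positional profiles, so for small $\lambda$ the two probabilities differ by at most $\varepsilon/4$ for all of them. Both games, and the MDPs obtained by fixing one positional strategy, have positional optimal strategies [8, 9]. Therefore the two values differ by at most $\varepsilon/4$, and so do the two guarantees of each positional strategy. ∎
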